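\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{A.}
\newtheorem{assumptionB}{B.}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Sym}{\mathsf S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Sharp Error Bounds and the Full Bias Expansion of Nonlinear Two-Time-scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
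Two-time-scale stochastic approximation (TTSA) updates a fast and a slow variable with step-sizes $\alpha$ and $\beta$. For nonlinear dynamics, constant step-sizes and Markovian noise whose kernel depends on the iterates, Lamouri, Baudry and Gast bounded the mean-squared error (MSE) and the bias by $O(\alpha+\beta^2/\alpha^2)$, and asked whether the second term is needed. We show that it is transient. Under weaker assumptions, the limiting MSE is $O(\alpha)$, with corresponding bounds on higher moments, whenever $\beta/\alpha$ stays below an explicit threshold. We prove that this threshold is exact. Under their smoothness assumption, the bias is $O(\alpha)$ and the MSE of the slow iterate is $O(\beta+\alpha^2)$, and both orders are tight. Finally, for smooth data we expand the bias to every order in $\alpha$. The coefficients are rational functions of $\beta/\alpha$, and the remainder is bounded in finite time, uniformly as $\beta/\alpha\to0$.
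\end{abstract}

\section{Introduction}

Actor-critic methods, gradient temporal-difference learning and single-loop bilevel optimization all update two vectors from one stream of noisy data. They are instances of two-time-scale stochastic approximation (TTSA) \cite{Borkar}, which with constant step-sizes $\alpha,\beta>0$ reads
\begin{equation}\label{eq:ttsa}
x_{k+1}=x_k-\alpha f(x_k,y_k,\xi_{k+1}),\qquad
y_{k+1}=y_k-\beta g(x_k,y_k,\xi_{k+1}).
\end{equation}
Here $x_k\in\R^{d_x}$, $y_k\in\R^{d_y}$, and $(\xi_k)$ is a Markovian noise whose transitions may depend on $(x_k,y_k)$.

Let $\bar f,\bar g$ be the averaged dynamics. When $\beta/\alpha$ is small, the ODE method predicts that $x_k$ follows the root $h(y_k)$ of $\bar f(\cdot,y_k)$, while $y_k$ moves towards the root $y^*$ of $y\mapsto\bar g(h(y),y)$. Constant step-sizes leave a persistent error, which is measured by
\[
\mathrm{MSE}^x_k\triangleq\E\norm{x_k-h(y_k)}^2,\qquad
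\mathrm{MSE}^y_k\triangleq\E\norm{y_k-y^*}^2,\qquad
\mathrm{Bias}_k\triangleq\E[(x_k,y_k)]-(h(y^*),y^*).
\]
Lamouri, Baudry and Gast \cite{LBG} proved that these three quantities are $O(\alpha+\beta^2/\alpha^2)$ once the initial condition is forgotten. The second term dominates when $\beta\gg\alpha^{3/2}$, and it does not vanish when both step-sizes shrink at a fixed ratio. They left two questions open. Can this term be removed when the slow dynamics are strongly monotone? Does smoothness improve the bound on $\mathrm{MSE}^y_k$? We answer both positively, and then determine the bias to arbitrary precision.

\textbf{Contributions.}
Theorem~\ref{thm:mse} shows that both MSEs are $O(\alpha)$, up to exponentially decaying terms, when $\beta/\alpha$ is bounded by a number smaller than
\begin{equation}\label{eq:threshold}
\omega^*\triangleq\frac{\mu_f\,\mu_g}{L_h\,L_x\,L_G}.
\end{equation}
The five constants are the monotonicity and Lipschitz parameters of Section~\ref{sec:assumptions}. The theorem covers higher moments as well. It requires no differentiability, no bound on the iterates and no finiteness of the noise space. Theorem~\ref{thm:threshold} shows that $\omega^*$ is exact: for all values of the five constants and every ratio above $\omega^*$, some instance has an error of order one, however small $\alpha$ is.

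Theorem~\ref{thm:smooth} treats averaged dynamics that are linear at the equilibrium up to a remainder of order $1+\delta$. It gives the tight orders $\beta+\alpha^{1+\delta}$ for the slow MSE and $\alpha^{(1+\delta)/2}$ for the bias. The smooth setting of \cite{LBG} has $\delta=1$. Theorem~\ref{thm:expansion} shows that, for data of class $C^{2n}$ near the equilibrium,
\[
\mathrm{Bias}_k=\sum_{m=1}^{n-1}\alpha^m\,b_m(\beta/\alpha)+O\big(\alpha^{n}+e^{-c\beta k}\big),
\]
where the $b_m$ are rational functions with no pole at $0$. Richardson--Romberg extrapolation over $n$ runs therefore has bias $O(\alpha^n)$. The best earlier expansion for nonlinear TTSA that we know of \cite{MS} has one term, and concerns stationary laws under exogenous noise.

\textbf{Outline.}
Section~\ref{sec:related} compares these results with the literature and Section~\ref{sec:assumptions} lists the assumptions. Section~\ref{sec:mse} deals with the MSE and the threshold, and Section~\ref{sec:bias} with smooth dynamics. Section~\ref{sec:illustrations} works out two examples. Complete proofs are in the appendices.

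\section{Related Work}\label{sec:related}

\textbf{Constant step-size SA.}
With a single time-scale, bias expansions are available for stochastic gradient descent \cite{DDB,LLRW} and, to all orders, for linear recursions with Markovian noise \cite{HCX}. For nonlinear recursions with an iterate-dependent kernel, \cite{AG} identifies the first-order term of the time-averaged bias, with an $O(\alpha^2)$ remainder. Like \cite{AG,LBG}, we handle the noise through the Poisson equation \cite{BMP}.

\textbf{Linear TTSA.}
For linear dynamics and decreasing step-sizes, the MSE of each iterate is of the order of its own step-size \cite{KT,Kaledin}. For constant step-sizes, \cite{Kwon} obtains $O(\alpha)$ for the fast MSE and $O(\beta+\alpha^2)$ for the slow one. Theorems~\ref{thm:mse} and~\ref{thm:smooth} show that smooth nonlinear dynamics have the same orders.

\textbf{Nonlinear TTSA.}
A central limit theorem is proved in \cite{MP}. The MSE bounds of \cite{Doan,CHB} for Markovian noise contain a ratio term, which limits the rate to $k^{-2/3}$. For martingale noise this term was removed in \cite{Huang,Chandak}, provided the ratio is small enough. Chandak \cite{Chandak} does so by subtracting an exponential average of the noise from the slow iterate, a device that also appears in \cite{BC} and that we borrow. Noise averaging is used in \cite{SBM} to obtain an almost sure rate $n^{-1/2}\log n$ for projected schemes with controlled Markovian noise and decreasing step-sizes. Theorem~\ref{thm:mse} adds constant step-size moment bounds under iterate-dependent noise, over the exact range of ratios. Sufficient conditions on the ratio are classical for ODEs \cite{SK,CBD}, and our Lyapunov function is a weighted sum as in \cite{SK}. We are not aware of an earlier proof of the exact value \eqref{eq:threshold}.

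The role of smoothness has been studied for martingale noise and decreasing step-sizes. For quadratic remainders, \cite{HLZ} bounds the slow MSE by $O(\beta_k+\alpha_k^2+\alpha_k^3/\beta_k)$. The exponent $1+\delta$ was found by Sarkar and Aggarwal \cite{SA}, with a matching lower bound, for a normal form with a linear autonomous fast recursion. They transfer it to general dynamics under assumed moment bounds. Theorem~\ref{thm:smooth} obtains this exponent for \eqref{eq:ttsa} without such hypotheses.

The work closest to Theorem~\ref{thm:expansion} is by Madhusudanarao and Singh \cite{MS}. For an exogenous finite chain and small ratios, they prove that the stationary bias is $\alpha b_1(\beta/\alpha)+O(\alpha^{3/2})$ uniformly in the ratio, with remainder $O(\alpha^2)$ for additive i.i.d.\ noise. They assume local stability and an invariant law with fourth moment $O(\alpha^2)$, for which they give sufficient conditions. Their slow MSE bound and their finite-time statements need further localization and coupling hypotheses. We assume the global monotonicity of \cite{LBG} instead. In return we need no invariant law, allow the kernel to depend on the iterates, and reach every order.

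\section{Assumptions}\label{sec:assumptions}

Write $z=(x,y)$, $F=(f,g)$, $\eps=\beta/\alpha$ and $D=\mathrm{diag}(I_{d_x},\eps I_{d_y})$, so that \eqref{eq:ttsa} becomes $z_{k+1}=z_k-\alpha DF(z_k,\xi_{k+1})$. The point $z_0$ is deterministic, $\xi_0$ has any law on a measurable space $\Xi$, and $(\mathcal F_k)$ is the natural filtration. The first assumption only names the region in which the others must hold. It is vacuous if that region is the whole space.

\begin{assumption}\label{a:domain}
There are sets $\cX\subseteq\R^{d_x}$ and $\cY\subseteq\R^{d_y}$, possibly unbounded, such that $z_k\in\cZ\triangleq\cX\times\cY$ a.s., for all $k$ and all step-sizes considered.
\end{assumption}

For the noise, we ask for a Lipschitz solution of the Poisson equation.

\begin{assumption}\label{a:noise}
There are Markov kernels $K_z$ with $\mathbb P(\xi_{k+1}\in\cdot\mid\mathcal F_k)=K_{z_k}(\xi_k,\cdot)$, and measurable maps $\bar F=(\bar f,\bar g)$ and $V$ such that, on $\cZ\times\Xi$,
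\begin{equation}\label{eq:poisson}
V(z,\xi)=\int K_z(\xi,d\xi')\big[F(z,\xi')-\bar F(z)+V(z,\xi')\big].
\end{equation}
For some $L$ and all $\xi$, the maps $F(\cdot,\xi)$, $\bar F$ and $V(\cdot,\xi)$ are $L$-Lipschitz on $\cZ$ and bounded in norm by $L(1+\norm z)$.
\end{assumption}

Lemma~\ref{lem:poisson} verifies A.\ref{a:noise} for finite unichain Lipschitz kernels on a compact $\cZ$, which is the model of \cite{LBG}. It also verifies it for an exogenous uniformly ergodic chain on a general space, with $\cZ$ unbounded. In both cases $\bar F$ is the stationary average of $F$. The last two assumptions express the stability of each time-scale. All their constants are positive.

\begin{assumption}\label{a:fast}
There is an $L_h$-Lipschitz map $h:\cY\to\cX$ such that, on $\cZ$,
\[
\bar f(h(y),y)=0,\qquad \inner{\bar f(x,y)}{x-h(y)}\ge\mu_f\norm{x-h(y)}^2 .
\]
\end{assumption}

\begin{assumption}\label{a:slow}
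Let $G(y)\triangleq\bar g(h(y),y)$. There are $y^*\in\cY$ and constants $L_x$ and $L_G\ge\mu_g$ such that, on $\cZ$,
\[
\inner{G(y)}{y-y^*}\ge\mu_g\norm{y-y^*}^2,\quad
\norm{G(y)}\le L_G\norm{y-y^*},\quad
\norm{\bar g(x,y)-G(y)}\le L_x\norm{x-h(y)}.
\]
\end{assumption}

Assumptions A.1--A.4 of \cite{LBG} imply ours. (That paper applies monotonicity at the point $h(y)$, so it also takes $h(\cY)\subseteq\cX$.)

\paragraph{Notation}
The norm $\norm\cdot$ is the Euclidean or the operator norm, and $\norm Z_p\triangleq(\E\norm Z^p)^{1/p}$. We set $z^*=(h(y^*),y^*)$, $r_0=\norm{z_0-z^*}$, $\hat x_k=x_k-h(y_k)$ and $\hat y_k=y_k-y^*$.

\section{The MSE Analysis of TTSA}\label{sec:mse}

\subsection{Main result}

In the following bound, $\beta^2/\alpha^2$ multiplies only a decaying term. The MSE is the case $p=2$.

\begin{theorem}\label{thm:mse}
Assume A.\ref{a:domain}--\ref{a:slow} and fix $\omega\in(0,\omega^*)$, with $\omega^*$ given by \eqref{eq:threshold}. There are $\alpha_0,c,C>0$, independent of $\alpha,\beta,k,p$ and $z_0$, such that for $p\ge2$, $p\alpha\le\alpha_0$, $\beta\le\omega\alpha$ and $k\ge0$,
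\begin{align*}
\norm{x_k-h(y_k)}_p^2&\le C\Big(e^{-c\alpha k}+\frac{\beta^2}{\alpha^2}\,e^{-c\beta k}\Big)r_0^2+C(1+r_0^2)\,p\alpha,\\
\norm{y_k-y^*}_p^2&\le Ce^{-c\beta k}r_0^2+C(1+r_0^2)\,p\alpha .
\end{align*}
\end{theorem}

\begin{proof}[Proof Overview]
The term $\beta^2/\alpha^2$ arises in \cite{LBG} from bounding each displacement of $h(y_k)$ by a constant times $\beta$. Near the equilibrium, however, this displacement is mostly noise that cancels over time. To expose the cancellation we adapt \cite{Chandak}. Let $\eta_k$ be the exponential average, at rate $\alpha$, of the noise in both coordinates. The shifted iterate $z_k+D\eta_k$ has increments $-\alpha D(\bar F(z_k)+\eta_k)$, and the Poisson equation shows that $\eta_k$ is of order $\sqrt\alpha$.

The rest of the argument is pathwise. The tracking error perturbs the slow velocity $\bar g(z_k)$, and the slow velocity creates tracking error by moving the target. In mean square, the second effect has gain $\eps L_h/\mu_f$. Lemma~\ref{lem:gain} shows that the first has gain $L_xL_G/\mu_g$. The product of the gains is $\eps/\omega^*$, and when it is below one a weighted sum of the squared errors contracts. Appendix~\ref{app:mse} gives the details.
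\end{proof}

\subsection{Discussion and tightness}

If $\cZ$ is bounded, the bounds are trivial for $p\alpha>\alpha_0$, so that restriction can be dropped. Under A.1--A.4 of \cite{LBG} we therefore obtain, for all $\beta\le\alpha$,
\[
\limsup_{k\to\infty}\big(\mathrm{MSE}^x_k+\mathrm{MSE}^y_k\big)\le C\big(\alpha+\mathbf 1_{\{\beta>\omega\alpha\}}\big).
\]
This is never of larger order than $\alpha+\beta^2/\alpha^2$, and it is of smaller order when $\alpha^{3/2}\ll\beta\le\omega\alpha$. It matches the $\Omega(\alpha)$ lower bound of \cite[Theorem~2]{LBG} on the whole range $\beta\le\omega\alpha$. Unlike the fast bound of \cite{LBG}, ours uses A.\ref{a:slow}, and we do not track the constants $c$ and $C$.

The next theorem shows that the indicator cannot be removed, and that $\omega^*$ cannot be replaced by any larger function of the five constants.

\begin{theorem}\label{thm:threshold}
Let $\mu_f,\mu_g,L_h,L_x>0$, $L_G\ge\mu_g$ and $\eps>\omega^*$. If $L_G>\mu_g$, the value $\eps=\omega^*$ is also allowed. There are $c>0$ and a noiseless TTSA with $d_x=d_y=2$ and compact $\cX,\cY$ with the following properties. It satisfies A.\ref{a:domain}--\ref{a:slow} with these constants, as well as A.1--A.4 of \cite{LBG}. For every sufficiently small $\alpha$ and $\beta=\eps\alpha$, some $z_0\in\cZ$ gives
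\[
\mathrm{MSE}^x_k\ge1\qquad\text{and}\qquad\mathrm{MSE}^y_k\ge c\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The construction, in Appendix~\ref{app:threshold}, makes the fast variable rotate at the frequency at which the slow dynamics amplify errors most. The threshold is a worst case over the class, and a given instance may tolerate larger ratios.

\section{The Bias Analysis of TTSA}\label{sec:bias}

Finer estimates come from linearizing at $z^*$. The first level of regularity concerns only the averaged dynamics, and only this one point.

\begin{assumptionB}\label{b:holder}
There are $\delta\in(0,1]$, $L_R\geq0$ and a matrix $J=\left(\begin{smallmatrix}J_{xx}&J_{xy}\\J_{yx}&J_{yy}\end{smallmatrix}\right)$ such that $R(z)\triangleq\bar F(z)-J(z-z^*)$ satisfies $\norm{R(z)}\le L_R\norm{z-z^*}^{1+\delta}$ on $\cZ$. With $\Delta\triangleq J_{yy}-J_{yx}J_{xx}^{-1}J_{xy}$, both $-J_{xx}$ and $-\Delta$ are Hurwitz.
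\end{assumptionB}

Assumption B.1 of \cite{LBG} implies this with $\delta=1$. For an expansion, the noise must also depend smoothly on the iterates. Let $N\ge2$ be an integer.

\begin{assumptionB}\label{b:smooth}
The space $\Xi$ is finite, $z^*$ is interior to $\cZ$, and $K_{z^*}$ is unichain and aperiodic, with stationary law $\pi$. The maps $z\mapsto F(z,\xi)$ and $z\mapsto K_z(\xi,\xi')$ are $C^N$ near $z^*$.
\end{assumptionB}

Under A.\ref{a:domain}--\ref{a:slow} and B.\ref{b:smooth}, the map $\bar F$ is $C^N$ near $z^*$, the map $V$ can be chosen so as well, and B.\ref{b:holder} holds with $\delta=1$ (Lemmas~\ref{lem:poisson} and~\ref{lem:linear}). The asymptotic covariance of the noise is then
\[
\Gamma\triangleq\sum_{\xi,\xi'}\pi(\xi)K_{z^*}(\xi,\xi')\,M_{\xi\xi'}M_{\xi\xi'}^\top,
\qquad M_{\xi\xi'}\triangleq F(z^*,\xi')+V(z^*,\xi')-V(z^*,\xi).
\]

\subsection{Main results}

In this section the constants may depend on $r_0$, but not on $\alpha,\beta,k$ or $p$.

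\begin{theorem}\label{thm:smooth}
Assume A.\ref{a:domain}--\ref{a:slow} and B.\ref{b:holder}. There is $\bar\omega\in(0,\omega^*]$, equal to $\omega^*$ when $z^*$ is interior to $\cZ$, with the following property. For each $\omega\in(0,\bar\omega)$ there are $\alpha_0,c,C>0$ such that, for $p\ge2$, $p\alpha\le\alpha_0$, $\beta\le\omega\alpha$ and $k\ge0$,
\[
\norm{y_k-y^*}_p^2\le C\big(e^{-c\beta k}+p\beta+(p\alpha)^{1+\delta}\big),
\qquad
\norm{\mathrm{Bias}_k}\le C\big(e^{-c\beta k}+\alpha^{(1+\delta)/2}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:expansion}
Assume A.\ref{a:domain}--\ref{a:slow} and B.\ref{b:smooth}, and fix $\omega\in(0,\omega^*)$. Let $\varphi$ be a measurable function of polynomial growth that is $C^N$ near $z^*$. There are $\alpha_0,c,C>0$ and rational functions $b_m^\varphi$, with no pole in $[0,\omega]$ and independent of the initial condition, such that for $\alpha\le\alpha_0$, $\beta\le\omega\alpha$ and $k\ge0$,
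\[
\Big|\,\E\varphi(z_k)-\varphi(z^*)-\sum_{1\le m<N/2}\alpha^m\,b^\varphi_m(\beta/\alpha)\Big|\le C\big(\alpha^{N/2}+e^{-c\beta k}\big).
\]
The coordinate functions give an expansion of $\mathrm{Bias}_k$ with vector coefficients $b_m$. If $N\ge3$, then
\begin{equation}\label{eq:b1}
b_1(\eps)=J^{-1}\Big(\sum_\xi\pi(\xi)\nabla_zV(z^*,\xi)\,D\,F(z^*,\xi)-\frac12\sum_{i,j}\Sigma_{ij}\,\partial_i\partial_j\bar F(z^*)\Big),
\end{equation}
where $\Sigma$ is the unique solution of $DJ\Sigma+\Sigma J^\top D=D\Gamma D$.
\end{theorem}

\begin{proof}[Proof Overview]
For the slow MSE we use the variable $y_k-\eps J_{yx}J_{xx}^{-1}x_k$, whose linearized drift sees the fast error only through a factor $\eps$. This is the leading term of the usual decoupling transformation \cite{KT,LBG}, and the same cancellation is used in \cite{MP,SA}.

For the bias, we correct $z_k$ by the Poisson solution, as in \cite{BMP,MS}. The corrected iterate follows the linear dynamics $H=I-\alpha DJ$, driven by a martingale difference and a small residual. Errors accumulate over $1/\beta$ steps, which could cost a factor $1/\eps$ at each order. This loss does not occur, because every perturbation enters through $\alpha D$ and $\sum_k\norm{\alpha H^kD}$ is bounded uniformly in $\eps$. Such a compensation was observed for the covariance in \cite{MS}. We show that it holds for moments of every degree. The moments of degree $d$ are forced only by moments of higher degree and by terms carrying an extra factor $\alpha$. Theorem~\ref{thm:mse} makes high degrees negligible, so the system can be solved by induction. See Appendices~\ref{app:smooth} and~\ref{app:expansion}.
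\end{proof}

\subsection{Discussion}

Under the hypotheses of \cite[Theorem~3]{LBG} and for small ratios, Theorem~\ref{thm:smooth} lowers the bias from $O(\alpha+\beta^2/\alpha^2)$ to $O(\alpha)$, and the slow MSE from $O(\alpha+\beta^2/\alpha^2)$ to $O(\beta+\alpha^2)$. The slow MSE is thus $O(\beta)$ throughout the range $\alpha^2\le\beta\le\omega\alpha$.

Theorem~\ref{thm:expansion} shows how the ratio enters: it changes the coefficient of each power of $\alpha$, but creates no term of its own. With $N=4$ the first-order expansion has remainder $O(\alpha^2)$, also for Markovian and multiplicative noise. With $N=2n$, let $z_k^{(i)}$ be a run with step-sizes $(i\alpha,i\beta)$, where $n\alpha\le\alpha_0$. The sum $\sum_{i=1}^n(-1)^{i-1}\binom ni i^m$ equals $1$ for $m=0$ and vanishes for $1\le m<n$. Hence
\[
\Big\lVert\,\E\Big[\sum_{i=1}^n(-1)^{i-1}\binom ni z^{(i)}_k\Big]-z^*\Big\rVert\le C\big(\alpha^n+e^{-c\beta k}\big),
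\]
with weights and constants that do not depend on $\beta/\alpha\in(0,\omega]$.

\section{Illustrations}\label{sec:illustrations}

The first example, a variant of those in \cite{LBG,SA}, shows that Theorem~\ref{thm:smooth} is tight. Let $\xi^x_k,\xi^y_k$ be independent uniform signs, $x_0=y_0=0$, $\alpha,\beta\le1$, and
\[
x_{k+1}=(1-\alpha)x_k+\alpha\xi^x_{k+1},\qquad
y_{k+1}=(1-\beta)y_k+\beta\big(|x_k|^{1+\delta}+\xi^y_{k+1}\big).
\]
Assumptions A.\ref{a:domain}--\ref{a:slow} and B.\ref{b:holder} hold on $[-1,1]\times[-2,2]$, with $h=0$, $z^*=0$ and $J=I$. As $x_k$ is a weighted sum of independent signs, $\E x_k^2\to\alpha/(2-\alpha)$ and $\E x_k^4\le3(\E x_k^2)^2$. H\"older's inequality gives $(\E|x_k|)^2\ge\E x_k^2/3$. The signs $\xi^y$ are independent of $(x_k)$ and contribute a variance tending to $\beta/(2-\beta)$. By Jensen's inequality,
\[
\liminf_{k\to\infty}\E y_k\ge(\alpha/6)^{(1+\delta)/2},\qquad
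\liminf_{k\to\infty}\mathrm{MSE}^y_k\ge\beta/2+(\alpha/6)^{1+\delta}.
\]

The second example is the one simulated in \cite{LBG}: $f=x-y+\xi^x$ and $g=2y-e^{-y}-x+\xi^y$. The noises are $\pm1$ chains that flip with probability $0.3$, and we take them independent. For small step-sizes the box $[-4,4]\times[-3,3]$ is invariant and our assumptions hold on it, with $h(y)=y$ and $y^*=e^{-y^*}$. Here $V$ does not depend on $z$, $\Gamma=\frac73I$ and $\Delta=1+y^*$. Solving for $\Sigma$ in \eqref{eq:b1} shows that both coordinates of the bias equal
\[
\beta\,\frac{7y^*\,(2+\eps\Delta)}{12\,\Delta^2\,(1+\eps(1+\Delta))}+O\big(\alpha^2+e^{-c\beta k}\big).
\]
For $\beta=\alpha^{3/2}$ the limiting bias is thus of order $\beta$, and the slow MSE is $O(\beta)$ by Theorem~\ref{thm:smooth}. Both orders were observed numerically in \cite{LBG}, where the available bound was $O(\alpha)$.

\section{Conclusion}

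Below the ratio $\omega^*$, nonlinear TTSA with constant step-sizes has no persistent error of order $\beta^2/\alpha^2$. Above it, the error need not vanish with the step-sizes. In the stable range, smooth dynamics have the error orders of the linear theory, and their bias can be expanded and extrapolated to any order. Two questions remain. We have not verified A.\ref{a:noise} for unbounded iterates combined with a general iterate-dependent kernel. We have also not determined how the optimal constants grow as $\beta/\alpha$ approaches $\omega^*$.

\begin{thebibliography}{99}\small
\bibitem{AG} S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285, 2024.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{Borkar} V. S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
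\bibitem{BC} M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. \emph{SIAM J. Control Optim.}, 2024.
\bibitem{Chandak} S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375, 2025.
\bibitem{CHB} S. Chandak, S. U. Haque and N. Bambos. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. arXiv:2503.18391, 2025.
\bibitem{CBD} L. Cothren, F. Bullo and E. Dall'Anese. Online feedback optimization and singular perturbation via contraction theory. arXiv:2310.07966, 2023.
\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 48, 2020.
\bibitem{Doan} T. T. Doan. Finite-time convergence rates of nonlinear two-time-scale stochastic approximation under Markovian noise. arXiv:2104.01627, 2021.
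\bibitem{HLZ} Y. Han, X. Li and Z. Zhang. Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. arXiv:2401.03893, 2024.
\bibitem{Huang} Y. Huang, Z. Wu, S. Ma and Q. Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: theories and applications. \emph{IEEE Trans. Signal Process.}, 2025.
\bibitem{HCX} D. Huo, Y. Chen and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.
\bibitem{Kaledin} M. Kaledin, E. Moulines, A. Naumov, V. Tadic and H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. \emph{COLT}, 2020.
\bibitem{KT} V. R. Konda and J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.}, 14, 2004.
\bibitem{Kwon} J. Kwon, L. Dotson, Y. Chen and Q. Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. \emph{AISTATS}, 2025.
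\bibitem{LBG} D. R. Lamouri, D. Baudry and N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.
\bibitem{LLRW} J. Li, Z. Lou, S. Richter and W. B. Wu. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894, 2026.
\bibitem{MS} A. Ch. Madhusudanarao and R. Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246, 2026.
\bibitem{MP} A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Ann. Appl. Probab.}, 16, 2006.
\bibitem{Rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22, 2009.
\bibitem{SK} A. Saberi and H. Khalil. Quadratic-type Lyapunov functions for singularly perturbed systems. \emph{IEEE Trans. Automat. Control}, 29, 1984.
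\bibitem{SA} D. Sarkar and V. Aggarwal. Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488, 2026.
\bibitem{SBM} R. Singh, V. S. Borkar and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.
\end{thebibliography}

\appendix

\section{Main notations}

We translate the coordinates so that $z^*=0$. Throughout, $0<\eps\le\omega$ and $\alpha_0$ is small enough that $\alpha,\beta\le1$. The positive constants $c,C$ may change from line to line. They depend on the problem and on $\omega$, and never on $\alpha,\beta,k,p$. In Appendices~\ref{app:smooth} and~\ref{app:expansion} they may also depend on $r_0$, and in Appendix~\ref{app:expansion} on $N$ and $\varphi$.

Let $\psi_k\triangleq F(z_k,\xi_{k+1})-\bar F(z_k)$ and $V_k\triangleq V(z_k,\xi_k)$. We decompose
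\begin{equation}\label{eq:decomp}
\psi_k=M_{k+1}+V_k-V_{k+1}+\rho_{k+1},
\end{equation}
where
\[
M_{k+1}\triangleq\psi_k+V(z_k,\xi_{k+1})-V_k,\qquad
\rho_{k+1}\triangleq V(z_{k+1},\xi_{k+1})-V(z_k,\xi_{k+1}).
\]
By A.\ref{a:noise}, $\E[M_{k+1}\mid\mathcal F_k]=0$ and
\begin{equation}\label{eq:sizes}
\norm{M_{k+1}}+\norm{V_k}\le C(1+\norm{z_k}),\qquad\norm{\rho_{k+1}}\le C\alpha(1+\norm{z_k}).
\end{equation}
Since $F$ grows at most linearly, each $z_k$ is a bounded random variable.

We often use the following estimate. For fixed $c_1,c_2>0$, $\gamma\in\{\beta,\alpha,1\}$ and $A,B\ge0$,
\begin{equation}\label{eq:conv}
\gamma\sum_{j<k}e^{-c_1\gamma(k-1-j)}\big(A+Be^{-c_2\beta j}\big)\le C\big(A+Be^{-c\beta k}\big).
\end{equation}
To prove it, choose $c\le c_2$ with $c\max(1,\omega)\le c_1/2$. Then $e^{-c_2\beta j}\le e^{-c\beta(k-1)}e^{c_1\gamma(k-1-j)/2}$, and it remains to sum two geometric series.

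\section{Proof of Theorem~\ref{thm:mse}: MSE of TTSA}\label{app:mse}

The core of the proof is a stability estimate that uses no property of the noise.

\begin{proposition}\label{prop:stability}
Let $\bar F$ be Lipschitz on $\cZ$ and satisfy A.\ref{a:fast}--\ref{a:slow}, and let $\omega<\omega^*$. Let $(z_k)$ be any random sequence in $\cZ$, with $z_0$ deterministic, such that $z_{k+1}=z_k-\alpha D(\bar F(z_k)+\psi_k)$ for some $(\psi_k)$. For $p\ge2$ define
\[
\eta_0=0,\qquad\eta_{k+1}=(1-\alpha)\eta_k+\alpha\psi_k,\qquad\bar\eta_k=\max_{j\le k}\norm{\eta_j}_p .
\]
If $\eps\le\omega$ and $\alpha$ is below a constant independent of $p$ and $\eps$, then
\[
\norm{z_k}_p^2\le C\big(e^{-c\beta k}r_0^2+\bar\eta_k^2\big),\qquad
\norm{\hat x_k}_p^2\le C\big((e^{-c\alpha k}+\eps^2e^{-c\beta k})r_0^2+\bar\eta_k^2\big).
\]
\end{proposition}

\begin{proof}
\textbf{Shifting the iterates.}
By Kirszbraun's theorem, $h$ extends to an $L_h$-Lipschitz map on $\R^{d_y}$. Set $(x'_k,y'_k)=z'_k\triangleq z_k+D\eta_k$. Then $z'_{k+1}=z'_k-\alpha D(\bar F(z_k)+\eta_k)$. With $u_k\triangleq x'_k-h(y'_k)$ and $\eta_k=(\eta^x_k,\eta^y_k)$, this gives
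\begin{align*}
u_{k+1}&=u_k-\alpha\big(\bar f(z_k)+\eta_k^x\big)-\big(h(y'_{k+1})-h(y'_k)\big),\\
y'_{k+1}&=y'_k-\beta\big(\bar g(z_k)+\eta_k^y\big).
\end{align*}
The field $\bar F$ is evaluated only at $z_k\in\cZ$, so it does not matter whether $z'_k$ lies in $\cZ$. Fix $k$ and abbreviate
\[
a=\norm{\hat x_k},\qquad b=\norm{\hat y_k},\qquad s=\norm{\bar g(z_k)},\qquad n=\norm{\eta_k}.
\]
We have
\begin{gather*}
\norm{u_k-\hat x_k}+\norm{y'_k-\hat y_k}\le Cn,\qquad \norm{\bar f(z_k)}\le Ca,\\
s\le L_xa+L_Gb,\qquad\norm{h(y'_{k+1})-h(y'_k)}\le\beta L_h(s+n).
\end{gather*}

\textbf{One-step bounds.}
Expanding the square and using A.\ref{a:fast},
\begin{align}
\frac{\norm{u_{k+1}}^2-\norm{u_k}^2}{\alpha}
&\le-2\mu_fa^2+2\eps L_h\,as+Cn(a+\eps s+n)+C\alpha(a^2+\eps^2s^2)\notag\\
&\le-\mu_fa^2+\frac{\eps^2L_h^2}{\mu_f}s^2+Cn(a+\eps s+n)+C\alpha(a^2+\eps^2s^2).\label{eq:fast}
\end{align}
Put $\theta=1-\omega/\omega^*\in(0,1)$. Expanding the square and using Lemma~\ref{lem:gain},
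\begin{align}
\frac{\norm{y'_{k+1}}^2-\norm{y'_k}^2}{\beta}
&\le-2\inner{\hat y_k}{\bar g(z_k)}+Cn(a+b+n)+C\alpha(a^2+b^2)\notag\\
&\le-\frac{(1-\theta)\mu_g}{L_G^2}s^2-\theta\mu_gb^2+\frac{L_x^2}{\mu_g}a^2+Cn(a+b+n)+C\alpha(a^2+b^2).\label{eq:slow}
\end{align}

\textbf{Combining the time-scales.}
Define
\[
W_k\triangleq\norm{y'_k}^2+\eps\lambda\norm{u_k}^2,\qquad\lambda\triangleq\frac{L_x^2}{(1-\theta)\mu_f\mu_g}.
\]
Then $(W_{k+1}-W_k)/\beta$ is at most \eqref{eq:slow} plus $\lambda$ times \eqref{eq:fast}. Apart from the terms containing $C$, the coefficient of $a^2$ in this sum is $-\theta\lambda\mu_f$, and that of $s^2$ is
\[
\frac{\lambda\eps^2L_h^2}{\mu_f}-\frac{(1-\theta)\mu_g}{L_G^2}
=\frac{\mu_g}{(1-\theta)L_G^2}\Big[\Big(\frac{\eps}{\omega^*}\Big)^2-(1-\theta)^2\Big]\le0 .
\]
Therefore
\[
\frac{W_{k+1}-W_k}{\beta}\le-\theta(\lambda\mu_fa^2+\mu_gb^2)+Cn(a+b+n)+C\alpha(a^2+b^2).
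\]
For small $\alpha$, Young's inequality bounds the right side by $-c(a^2+b^2)+Cn^2$. Since $W_k\le C(a^2+b^2+n^2)$,
\begin{equation}\label{eq:W}
W_{k+1}\le(1-c\beta)W_k+C\beta\norm{\eta_k}^2 .
\end{equation}
We treat \eqref{eq:fast} in the same way, using $a^2\ge\frac12\norm{u_k}^2-Cn^2$ and $s^2\le C(\norm{u_k}^2+\norm{y'_k}^2+n^2)$:
\begin{equation}\label{eq:u}
\norm{u_{k+1}}^2\le(1-c\alpha)\norm{u_k}^2+C\alpha\Big(\eps^2\big(\norm{u_k}^2+\norm{y'_k}^2\big)+\norm{\eta_k}^2\Big).
\end{equation}

\textbf{Unrolling.}
We have $W_0+\norm{u_0}^2\le Cr_0^2$. Taking $L^{p/2}$ norms in \eqref{eq:W} gives $\norm{W_k}_{p/2}\le C(e^{-c\beta k}r_0^2+\bar\eta_k^2)$. Since $\eps^2(\norm{u_k}^2+\norm{y'_k}^2)\le CW_k$, \eqref{eq:u} and \eqref{eq:conv} then yield
\[
\norm{u_k}_p^2+\norm{y'_k}_p^2\le C\big(e^{-c\beta k}r_0^2+\bar\eta_k^2\big).
\]
Inserting this bound in the last term of \eqref{eq:u} and unrolling again,
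\[
\norm{u_k}_p^2\le C\big((e^{-c\alpha k}+\eps^2e^{-c\beta k})r_0^2+\bar\eta_k^2\big).
\]
Both claims follow, because $(u_k,y'_k)$ is within $C\norm{\eta_k}$ of $(\hat x_k,\hat y_k)$ and $\norm{z_k}\le C(\norm{\hat x_k}+\norm{\hat y_k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Let $Z_k\triangleq1+\max_{j\le k}\norm{z_j}_p$, which is finite. Lemma~\ref{lem:noise}, with $\gamma=\alpha$, $A=(1-\alpha)I$ and $B=I$, gives $\bar\eta_k^2\le Cp\alpha Z_k^2$. By Proposition~\ref{prop:stability},
\[
Z_k^2\le C(1+r_0^2)+Cp\alpha Z_k^2 .
\]
Choose $\alpha_0$ with $C\alpha_0\le1/2$. Then $Z_k^2\le C(1+r_0^2)$, so $\bar\eta_k^2\le C(1+r_0^2)p\alpha$ for all $k$. Substituting this in Proposition~\ref{prop:stability} proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}: Exactness of the threshold}\label{app:threshold}

\textbf{The instance.}
Identify $\R^2$ with $\mathbb C$. Let $\tau=(L_G^2-\mu_g^2)^{1/2}$ and $\Delta=\mu_g+i\tau$, so that $|1+it\Delta|^2=1-2t\tau+t^2L_G^2$ for real $t$. Choose $t>0$ with
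\[
|1+it\Delta|\le\frac{\eps}{\omega^*}\,\frac{\mu_g}{L_G}=\frac{\eps L_hL_x}{\mu_f}.
\]
If $\tau>0$, take $t=\tau/L_G^2$, for which the left side is $\mu_g/L_G$. If $\tau=0$, the right side exceeds $1$ and any small $t$ works. Set
\[
\nu=\eps/t,\qquad A=\mu_f+i\nu,\qquad B=\frac{\mu_f(1+it\Delta)}{\eps L_h},
\]
so that $|B|\le L_x$. Let $P$ be the projection onto the closed unit disc, and define
\[
f(x,y)=A\,(x-L_hy),\qquad g(x,y)=\Delta y+B\,P(x-L_hy).
\]
These maps are globally Lipschitz, and $f$ is $\mu_f$-strongly monotone in $x$. We have $h(y)=L_hy$ and $G(y)=\Delta y$. Thus A.\ref{a:noise}--\ref{a:slow} hold with the prescribed constants, with $\Xi$ a single point and $V=0$.

For small $\alpha$ we have $|1-\alpha A|\le1-\alpha\mu_f/2$ and $|1-\beta\Delta|\le1-\beta\mu_g/2$. Every trajectory then satisfies
\begin{equation}\label{eq:discs}
|y_{k+1}|\le\big(1-\tfrac{\beta\mu_g}2\big)|y_k|+\beta L_x,\qquad
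|x_{k+1}|\le\big(1-\tfrac{\alpha\mu_f}2\big)|x_k|+\alpha|A|L_h|y_k| .
\end{equation}
Let $\cY$ and $\cX$ be the closed discs centered at $0$ with radii $r_y=2L_x/\mu_g$ and $2|A|L_hr_y/\mu_f$. By \eqref{eq:discs} their product is invariant, which gives A.\ref{a:domain}. Also $h(\cY)\subseteq\cX$.

\textbf{A rotating trajectory.}
For $\sigma\in[0,1]$, let $H_\sigma$ be the linear update obtained by replacing $P$ with multiplication by $\sigma$. In the coordinates $(\hat x,y)$, with $\hat x=x-L_hy$, it is
\[
\hat x\mapsto(1-\alpha A)\hat x+\beta L_h(\Delta y+\sigma B\hat x),\qquad
y\mapsto y-\beta(\Delta y+\sigma B\hat x).
\]
The map $H_0$ is triangular, with eigenvalues $1-\alpha A$ and $1-\beta\Delta$ of modulus less than $1$. At $(\hat x,y)=(i\nu L_h/\mu_f,1)$ we have $\beta(\Delta y+B\hat x)=i\alpha\nu$. This vector is therefore an eigenvector of $H_1$ with eigenvalue $1-i\alpha\nu$, of modulus greater than $1$. By continuity of the spectral radius, some $H_\sigma$ with $0<\sigma<1$ has an eigenvalue $\zeta$ with $|\zeta|=1$.

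Let $(\hat x_0,y_0)$ be an associated eigenvector. Then $\hat x_0\ne0$, since otherwise $\zeta$ would be an eigenvalue of $H_0$. Scale the vector so that $|\hat x_0|=1/\sigma$. On the circle of that radius, $P$ is multiplication by $\sigma$. Hence $(\hat x_k,y_k)=\zeta^k(\hat x_0,y_0)$ is a trajectory of the nonlinear recursion, and $|\hat x_k|>1$ for all $k$.

The moduli $|x_k|$ and $|y_k|$ are constant, so \eqref{eq:discs} forces $|y_0|\le r_y$ and $|x_0|\le2|A|L_h|y_0|/\mu_f$. This shows that $z_0\in\cZ$. It also gives $1\le|\hat x_0|\le L_h(1+2|A|/\mu_f)|y_0|$, a lower bound on $|y_k|$ that does not depend on $\alpha$. \qed

\section{Proof of Theorem~\ref{thm:smooth}: Slow MSE and bias}\label{app:smooth}

Take $\bar\omega$ from Lemma~\ref{lem:linear}. Theorem~\ref{thm:mse}, applied with exponent $2p$ after reducing $\alpha_0$, and B.\ref{b:holder} give
\begin{equation}\label{eq:moments}
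\norm{z_k}_{2p}\le C\big(e^{-c\beta k}+\sqrt{p\alpha}\big),\qquad
\norm{R(z_k)}_p\le C\big(e^{-c\beta k}+(p\alpha)^{(1+\delta)/2}\big).
\end{equation}

\textbf{The slow iterate.}
Let $X=J_{yx}J_{xx}^{-1}$, let $B$ be the block row $(-X\ \ I)$, and set $w_k=y_k-\eps Xx_k$. Then $w_{k+1}=w_k-\beta BF(z_k,\xi_{k+1})$ and $BJz_k=\Delta y_k=\Delta w_k+\eps\Delta Xx_k$. Hence
\[
w_{k+1}=(I-\beta\Delta)w_k-\beta\big(\eps\Delta Xx_k+BR(z_k)\big)-\beta B\psi_k .
\]
Since $-\Delta$ is Hurwitz, $\norm{(I-\beta\Delta)^j}\le Ce^{-c\beta j}$ for small $\beta$. We unroll the recursion, bound the middle term by \eqref{eq:moments} and \eqref{eq:conv}, and bound the last one by Lemma~\ref{lem:noise} with $\gamma=\beta$. The result is
\[
\norm{w_k}_p\le C\Big(e^{-c\beta k}+\eps\sqrt{p\alpha}+(p\alpha)^{(1+\delta)/2}+\sqrt{p\beta}+\alpha\Big).
\]
By \eqref{eq:moments}, the same bound holds for $y_k=w_k+\eps Xx_k$. The first claim follows, since $\eps\sqrt\alpha\le\sqrt{\omega\beta}$ and $\alpha\le(p\alpha)^{(1+\delta)/2}$.

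\textbf{The bias.}
Let $H\triangleq I-\alpha DJ$ and $\tilde z_k\triangleq z_k-\alpha DV_k$. By \eqref{eq:decomp},
\begin{equation}\label{eq:corrected}
\tilde z_{k+1}=H\tilde z_k-\alpha D(M_{k+1}+Q_{k+1}),\qquad
Q_{k+1}\triangleq R(z_k)+\alpha JDV_k+\rho_{k+1}.
\end{equation}
Thus $\E\tilde z_k=H^k\E\tilde z_0-\sum_{j<k}\alpha H^{k-1-j}D\,\E Q_{j+1}$. By \eqref{eq:sizes} and \eqref{eq:moments}, $\norm{\E Q_{j+1}}\le C(e^{-c\beta j}+\alpha^{(1+\delta)/2})$. Lemma~\ref{lem:linear} and \eqref{eq:conv} give $\norm{\E\tilde z_k}\le C(e^{-c\beta k}+\alpha^{(1+\delta)/2})$. Finally $\norm{\E z_k-\E\tilde z_k}\le C\alpha$. \qed

\section{Proof of Theorem~\ref{thm:expansion}: Expansion to every order}\label{app:expansion}

By Lemma~\ref{lem:poisson}(iii), we may take $\bar F$ and $V$ to be $C^N$ near $0$. Taylor's theorem near $0$ and linear growth away from $0$ give $\norm{R(z)}\le C\norm z^2$ on $\cZ$, with $J=\nabla\bar F(0)$. Since $0$ is interior, Lemma~\ref{lem:linear} applies with $\bar\omega=\omega^*$. The proof uses Theorem~\ref{thm:mse} for finitely many exponents $p$, so a single $\alpha_0$ suffices. The definitions below apply entrywise to vectors and tensors.

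\textbf{Expandable sequences.}
Let $\cR$ be the ring of real rational functions of $\eps$ with no pole in $[0,\omega]$. Its elements are bounded on that interval. For an integer $n$, let $\cE_n$ be the set of families $a_k(\alpha,\eps)$ for which some $P\in\cR[\alpha]$, independent of the initial condition, satisfies
\[
|a_k-P(\alpha,\eps)|\le C\big(\alpha^{n/2}+e^{-c\beta k}\big)\qquad\text{for all }k\ge0,\ \alpha\le\alpha_0,\ 0<\eps\le\omega .
\]
Then $\cE_n$ is an $\cR[\alpha]$-module, and $\alpha^j\cE_{n-2j}\subseteq\cE_n$.

\textbf{Regular sequences.}
Call random variables $(\Phi_k)$ \emph{regular} if there are polynomials $P_{\xi,\xi'}\in\cR[\alpha,z]$ and an exponent $\ell$ such that, almost surely,
\begin{equation}\label{eq:regular}
\big|\Phi_k-P_{\xi_k,\xi_{k+1}}(\alpha,z_k)\big|\le C\big(\sqrt\alpha+\norm{z_k}\big)^N\big(1+\norm{z_k}\big)^\ell .
\end{equation}
By Theorem~\ref{thm:mse} and Cauchy--Schwarz, the right side has expectation $O(\alpha^{N/2}+e^{-c\beta k})$. Say that $(\Phi_k)$ has \emph{order $j$} if the polynomials can be chosen so that each of their monomials contains a factor $\alpha$ or has degree at least $j$ in $z$. Sums and products of regular sequences are regular, and orders add under products. A regular sequence multiplied by $\alpha$ has every order.

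A function of $z$ that has polynomial growth and is $C^N$ near $0$ differs from its Taylor polynomial of degree $N-1$ by at most $C\norm z^N(1+\norm z)^\ell$. Hence $\varphi(z_k)$, $F(z_k,\xi_{k+1})$, $K_{z_k}$, $V_k$ and $M_{k+1}$ are regular. Moreover $\tilde z_k$, $H\tilde z_k$ and $K_{z_k}-K_0$ have order $1$, and $R(z_k)$ has order $2$.

For any polynomial $T$, the difference $T(z_{k+1})-T(z_k)$ is $\alpha$ times a regular sequence. Apply this to the Taylor polynomials of $V(\cdot,\xi)$, and note that $\norm{z_{k+1}}\le C(\alpha+\norm{z_k})$ controls the Taylor remainder at $z_{k+1}$. It follows that $\rho_{k+1}$ has every order. So $Q_{k+1}$, defined in \eqref{eq:corrected}, has order $2$.

\textbf{The induction.}
For $n\le N$ and $0\le d\le N$ we prove the statement
\[
S(n,d):\quad\E\big[q(z_k)\mathbf 1_{\{\xi_k=\xi\}}\big]\in\cE_n\ \text{ for every $\xi\in\Xi$ and every monomial $q$ of degree $d$.}
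\]
When $d\ge n$, and in particular when $n\le0$, it holds with $P=0$ by Theorem~\ref{thm:mse}. We proceed by increasing $n$ and, for each $n$, by decreasing $d$. Fix $0\le d<n\le N$. Assume $S(n',d')$ whenever $n'<n$, and also whenever $n'=n$ and $d'>d$.

\emph{Step 1: if $(\Phi_k)$ has order $d+1$, then $\E\Phi_k\in\cE_n$.}
Replace $\Phi_k$ by its polynomial part and condition on $\mathcal F_k$. This gives $\sum_{\xi'}K_{z_k}(\xi_k,\xi')P_{\xi_k,\xi'}(\alpha,z_k)$. Next replace $K_{z_k}$ by its Taylor polynomial, and discard the monomials of degree at least $N$ in $z$. Each replacement makes an error of the form \eqref{eq:regular}. The expectation of what remains is an $\cR$-linear combination of terms $\alpha^j\E[q(z_k)\mathbf 1_{\{\xi_k=\xi\}}]$ with $\deg q<N$, in which $j\ge1$ or $\deg q>d$. Each of them lies in $\cE_n$ by $S(n-2j,\deg q)$, which is part of the induction hypothesis.

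\emph{Step 2: $\E[z_k^{\otimes d}]\in\cE_n$.}
This is trivial for $d=0$, so let $d\ge1$. Let $\Sym$ be the orthogonal projection onto symmetric $d$-tensors, which commutes with $H^{\otimes d}$. Let $D_1\triangleq D\otimes I^{\otimes(d-1)}$ and $\zeta\triangleq M_{k+1}+Q_{k+1}$. The binomial formula applied to \eqref{eq:corrected} gives
\[
\tilde z_{k+1}^{\otimes d}=H^{\otimes d}\tilde z_k^{\otimes d}-\alpha\Sym D_1\sum_{j=1}^d\binom dj\,\zeta\otimes(-\alpha D\zeta)^{\otimes(j-1)}\otimes(H\tilde z_k)^{\otimes(d-j)} .
\]
In the term $j=1$, the contribution of $M_{k+1}$ has mean zero. So $m_k\triangleq\E[\tilde z_k^{\otimes d}]$ satisfies $m_{k+1}=H^{\otimes d}m_k-\alpha\Sym D_1\E\Phi_k$, where
\begin{equation}\label{eq:Phi}
\Phi_k\triangleq d\,Q_{k+1}\otimes(H\tilde z_k)^{\otimes(d-1)}+\sum_{j=2}^d\binom dj\,\zeta\otimes(-\alpha D\zeta)^{\otimes(j-1)}\otimes(H\tilde z_k)^{\otimes(d-j)} .
\end{equation}
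The first term has order $2+(d-1)$, and the others contain a factor $\alpha$. By Step~1, $\E\Phi_k=P+O(\alpha^{n/2}+e^{-c\beta k})$ for some $P$ with entries in $\cR[\alpha]$. Unrolling,
\[
m_k=(H^k)^{\otimes d}m_0-\sum_{j<k}\mathcal K_{k-1-j}\,\E\Phi_j,\qquad
\mathcal K_j\triangleq\Sym\big(\alpha H^jD\otimes(H^j)^{\otimes(d-1)}\big).
\]
Lemma~\ref{lem:linear} gives $\norm{\mathcal K_j}\le C(\alpha e^{-c\alpha j}+\beta e^{-c\beta j})$. Hence $\cG\triangleq\sum_{j\ge0}\mathcal K_j$ is uniformly bounded, and the tail of this series from index $k$ is $O(e^{-c\beta k})$. By \eqref{eq:conv},
\begin{equation}\label{eq:transfer}
m_k=-\cG P+O\big(\alpha^{n/2}+e^{-c\beta k}\big).
\end{equation}
Lemma~\ref{lem:resolvent} expands $\cG$ in $\cR[\alpha]$ to any order, so $m_k\in\cE_n$. The difference $z_k^{\otimes d}-\tilde z_k^{\otimes d}$ is $\alpha$ times a regular sequence, so its expectation lies in $\cE_n$ by Step~1.

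\emph{Step 3: including the state of the noise.}
Let $q$ be a monomial of degree $d$, and define the row vector $\chi_k(\xi)=\E[q(z_k)\mathbf 1_{\{\xi_k=\xi\}}]$. Let $\Pi$ be the matrix whose rows all equal $\pi$, so that $\chi_k\Pi=\E[q(z_k)]\,\pi$. Then
\begin{equation}\label{eq:chi}
\chi_{k+1}=\chi_k(K_0-\Pi)+\E[q(z_k)]\,\pi+\phi_k,
\end{equation}
where
\[
\phi_k(\xi')=\E\Big[q(z_k)(K_{z_k}-K_0)(\xi_k,\xi')+\big(q(z_{k+1})-q(z_k)\big)\mathbf 1_{\{\xi_{k+1}=\xi'\}}\Big].
\]
The variable inside this expectation has order $d+1$, so $\phi_k\in\cE_n$ by Step~1. Also $\E q(z_k)\in\cE_n$ by Step~2. Let $P$ be the polynomial associated with $\E[q(z_k)]\pi+\phi_k$. Since $K_0$ is unichain and aperiodic, $\norm{(K_0-\Pi)^j}\le Ce^{-cj}$. Unrolling \eqref{eq:chi} and using \eqref{eq:conv} with $\gamma=1$,
\[
\chi_k=P\,(I-K_0+\Pi)^{-1}+O\big(\alpha^{n/2}+e^{-c\beta k}\big).
\]
This proves $S(n,d)$ and closes the induction.

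\textbf{The expansion.}
Replacing $\varphi$ by its Taylor polynomial and using $S(N,d)$ for $d<N$ gives $\E\varphi(z_k)\in\cE_N$. Powers $\alpha^m$ with $m\ge N/2$ can be moved to the remainder. For fixed $\eps$, let $k\to\infty$ and then $\alpha\to0$. By Theorem~\ref{thm:mse}, the constant term of the expansion is $\varphi(0)$.

\textbf{The first coefficient.}
Let $N\ge3$, and write $\approx$ for equality up to $O(\alpha^{3/2}+e^{-c\beta k})$. For $q=1$ we have $\phi_k=O(\E\norm{z_k})$. So \eqref{eq:chi} shows that the law of $(\xi_k,\xi_{k+1})$ is $\pi(\xi)K_0(\xi,\xi')+O(\sqrt\alpha+e^{-c\beta k})$.

Take $d=2$ and identify tensors with matrices. Since $\norm{Q_{k+1}}\le C(\alpha+\norm{z_k}^2)$, \eqref{eq:Phi} gives $\E\Phi_k\approx-\alpha\Gamma D$. By \eqref{eq:transfer} and Lemma~\ref{lem:resolvent}, $\E[z_kz_k^\top]\approx m_k\approx\alpha\Sigma$ with $\Sigma=\cA(0)^{-1}(D\Gamma D)$. Here $\cA(0)$ is the invertible map $\Sigma\mapsto DJ\Sigma+\Sigma J^\top D$.

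For $d=1$ we have $\cG=J^{-1}$ and $\Phi_k=Q_{k+1}$. Put $\bar V=\sum_\xi\pi(\xi)V(0,\xi)$. Expanding the three terms of $Q_{k+1}$,
\[
\E Q_{k+1}\approx\frac\alpha2\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\bar F(0)+\alpha JD\bar V-\alpha\sum_\xi\pi(\xi)\nabla_zV(0,\xi)\,D\,F(0,\xi).
\]
By \eqref{eq:transfer}, $\E\tilde z_k$ is $-J^{-1}$ times the right side, up to the same error. In $\E z_k\approx\E\tilde z_k+\alpha D\bar V$ the terms containing $\bar V$ cancel, which leaves \eqref{eq:b1}. \qed

\section{Supporting Lemmas}

The first lemma relates A.\ref{a:noise} to conditions on the kernel.

\begin{lemma}\label{lem:poisson}
Let $F(\cdot,\xi)$ be Lipschitz with linear growth on $\cZ$, uniformly in $\xi$.
\begin{enumerate}
\item[(i)] If $\Xi$ is finite, $\cZ$ is compact, and $K_z$ is unichain and Lipschitz in $z$, then A.\ref{a:noise} holds.
\item[(ii)] If $K_z=K$ and $\sup_\xi\norm{K^j(\xi,\cdot)-\pi}_{\mathrm{TV}}\le Ce^{-cj}$ for a probability $\pi$, then A.\ref{a:noise} holds.
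\item[(iii)] Under A.\ref{a:noise} and B.\ref{b:smooth}, $\bar F$ is $C^N$ near $z^*$, and $V$ can be chosen $C^N$ near $z^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For finite $\Xi$, fix $\xi^\circ\in\Xi$ and consider, coordinate by coordinate, the square linear system
\[
(I-K_z)V(z,\cdot)+\bar F(z)\mathbf 1=K_zF(z,\cdot),\qquad V(z,\xi^\circ)=0,
\]
with unknowns $V(z,\cdot)$ and $\bar F(z)$. Its first equation is \eqref{eq:poisson}. If $K_z$ is unichain, multiplying by the stationary law identifies $\bar F(z)$ as the stationary average. The kernel of $I-K_z$ consists of the constants, so the system is nonsingular.

In case (i), the inverse of the system matrix is continuous on a compact set, hence bounded. It is then Lipschitz, by the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. So the solution is bounded and Lipschitz. In case (iii), replacing $V(z,\xi)$ by $V(z,\xi)-V(z,\xi^\circ)$ preserves A.\ref{a:noise} with constant $2L$. The system is nonsingular near $z^*$ and has $C^N$ coefficients there, so its solution is $C^N$. In case (ii), take $\bar F(z)=\pi F(z,\cdot)$ and $V(z,\cdot)=\sum_{j\ge1}(K^j-\pi)F(z,\cdot)$. The Lipschitz and growth constants of the $j$-th term are $O(e^{-cj})$.
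\end{proof}

The next inequality is the source of the exact threshold. It bounds the slow velocity by the dissipation of the slow error, and avoids the loss in the triangle inequality $\norm{\bar g}\le L_x\norm{\hat x}+L_G\norm{\hat y}$.

\begin{lemma}\label{lem:gain}
Under A.\ref{a:slow} with $y^*=0$, for all $z=(x,y)\in\cZ$ and $\theta\in[0,1]$,
\[
2\inner{y}{\bar g(z)}\ge\frac{(1-\theta)\mu_g}{L_G^2}\norm{\bar g(z)}^2+\theta\mu_g\norm y^2-\frac{L_x^2}{\mu_g}\norm{x-h(y)}^2 .
\]
\end{lemma}

\begin{proof}
Write $G=G(y)$ and $\bar g(z)=G+v$, so that $\norm v\le L_x\norm{x-h(y)}$. The claim is affine in $\theta$, so we check the two endpoints. For $\theta=1$,
\[
2\inner y{G+v}\ge2\mu_g\norm y^2-2\norm y\norm v\ge\mu_g\norm y^2-\norm v^2/\mu_g .
\]
For $\theta=0$, put $t=\mu_g/L_G^2$ and $\kappa=(1-\mu_g^2/L_G^2)^{1/2}$. Then $1/\mu_g-t=\kappa^2/\mu_g$, and A.\ref{a:slow} gives $2\inner yG-t\norm G^2\ge\mu_g\norm y^2$ and $\norm{y-tG}\le\kappa\norm y$. Therefore
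\begin{align*}
2\inner y{G+v}-t\norm{G+v}^2+\frac{\norm v^2}{\mu_g}
&=2\inner yG-t\norm G^2+2\inner{y-tG}v+\frac{\kappa^2}{\mu_g}\norm v^2\\
&\ge\mu_g\Big(\norm y-\frac{\kappa}{\mu_g}\norm v\Big)^2\ge0 .\qedhere
\end{align*}
\end{proof}

We now bound weighted averages of the Markovian noise.

\begin{lemma}\label{lem:noise}
Assume A.\ref{a:domain}--\ref{a:noise}. Let $0<\gamma\le1$, and let $A,B$ be deterministic matrices with $\norm{A^j}\le Ce^{-c\gamma j}$, $\norm{I-A}\le C\gamma$ and $\norm B\le C$. For $p\ge2$ and $Z_k=1+\max_{j\le k}\norm{z_j}_p$,
\[
\Big\lVert\gamma\sum_{j<k}A^{k-1-j}B\psi_j\Big\rVert_p\le C\big(\sqrt{p\gamma}+\alpha\big)Z_k .
\]
\end{lemma}

\begin{proof}
Let $k\ge1$, and split $\psi_j$ as in \eqref{eq:decomp}. Real martingale differences $(X_j)$ satisfy $\norm{\sum_jX_j}_p^2\le(p-1)\sum_j\norm{X_j}_p^2$ for $p\ge2$ \cite{Rio}. Applying this to each coordinate and using \eqref{eq:sizes}, the terms $M_{j+1}$ contribute at most $C\sqrt{p\gamma}\,Z_k$. Summation by parts gives
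\[
\sum_{j<k}A^{k-1-j}B(V_j-V_{j+1})=A^{k-1}BV_0-BV_k+\sum_{j=1}^{k-1}A^{k-1-j}(I-A)BV_j ,
\]
whose $L^p$ norm is at most $CZ_k$. These terms thus contribute at most $C\gamma Z_k$. By \eqref{eq:sizes}, the terms $\rho_{j+1}$ contribute at most $C\alpha Z_k$.
\end{proof}

The last two lemmas concern $H=I-\alpha DJ$. For small ratios, related bounds on $H^k$ appear in \cite{LBG,MS}. Deriving them from Proposition~\ref{prop:stability} lets us reach $\omega^*$.

\begin{lemma}\label{lem:linear}
Assume A.\ref{a:fast}--\ref{a:slow} and B.\ref{b:holder}. There is $\bar\omega\in(0,\omega^*]$ such that, for $\eps\le\omega<\bar\omega$ and $\alpha\le\alpha_0$,
\[
\norm{H^k}\le Ce^{-c\beta k},\qquad\norm{\alpha H^kD}\le C\big(\alpha e^{-c\alpha k}+\beta e^{-c\beta k}\big).
\]
If $z^*$ is interior to $\cZ$, one can take $\bar\omega=\omega^*$, and the Hurwitz conditions of B.\ref{b:holder} follow from the other hypotheses.
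\end{lemma}

\begin{proof}
When $J_{xx}$ is invertible, put $h_J=-J_{xx}^{-1}J_{xy}$. The linear field $z\mapsto Jz$ then has components $J_{xx}(x-h_Jy)$ and $\Delta y+J_{yx}(x-h_Jy)$.

Suppose that $z^*=0$ is interior. Applying A.\ref{a:fast}--\ref{a:slow} at $(tu,0)$ and letting $t\to0$ gives $\inner{J_{xx}u}u\ge\mu_f\norm u^2$ and $\norm{J_{yx}}\le L_x$. Since $h$ is Lipschitz and $\bar f(h(y),y)=0$, we get $h(y)=h_Jy+o(\norm y)$, and then $G(y)=\Delta y+o(\norm y)$. Hence $\norm{h_J}\le L_h$, $\norm\Delta\le L_G$ and $\inner{\Delta y}y\ge\mu_g\norm y^2$. So $-J_{xx}$ and $-\Delta$ are Hurwitz, and the linear field satisfies A.\ref{a:fast}--\ref{a:slow} on the whole space with the same five constants. We take $\bar\omega=\omega^*$.

In general, let $P_x,P_y$ be the positive definite solutions of $P_xJ_{xx}+J_{xx}^\top P_x=I$ and $P_y\Delta+\Delta^\top P_y=I$. The change of coordinates $(x,y)\mapsto(P_x^{1/2}x,P_y^{1/2}y)$ commutes with $D$. In the new coordinates the linear field satisfies A.\ref{a:fast}--\ref{a:slow} with some constants, which define a threshold $\omega_J>0$ through \eqref{eq:threshold}. We take $\bar\omega=\min(\omega^*,\omega_J)$.

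In both cases, apply Proposition~\ref{prop:stability} to the linear field with $\psi_k=0$. For $(x_k,y_k)=H^kz_0$ it gives
\[
\norm{H^kz_0}\le Ce^{-c\beta k}\norm{z_0},\qquad
\norm{x_k-h_Jy_k}\le C\big(e^{-c\alpha k}+\eps e^{-c\beta k}\big)\norm{z_0}.
\]
Since $\norm{DJz}\le C(\norm{x-h_Jy}+\eps\norm z)$, we obtain $\norm{DJH^k}\le C(e^{-c\alpha k}+\eps e^{-c\beta k})$. Finally, $\det J=\det J_{xx}\det\Delta\ne0$ and $DJ$ commutes with $H$, so $H^kD=DJH^kJ^{-1}$.
\end{proof}

\begin{lemma}\label{lem:resolvent}
In the setting of Lemma~\ref{lem:linear}, fix $d\ge1$ and let $\Sym,D_1,\cG$ be as in Step~2 of Appendix~\ref{app:expansion}. Let $\cA(\alpha)=(I-H^{\otimes d})/\alpha$, which is a polynomial in $(\alpha,\eps)$. Then $\cA(0)$ is invertible for $0<\eps\le\omega$. For every $m\ge1$, $\cG$ equals a matrix with entries in $\cR[\alpha]$ up to an error $O(\alpha^m)$, uniformly in $\eps$. The constant term of that matrix is $\cG_0=\cA(0)^{-1}\Sym D_1$.
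\end{lemma}

\begin{proof}
We have $\cA(\alpha)^{-1}=\alpha\sum_{j\geq0}(H^j)^{\otimes d}$, so $\cG=\cA(\alpha)^{-1}\Sym D_1$. Lemma~\ref{lem:linear} gives $\norm{\cA(\alpha)^{-1}}\le C/\eps$ and $\norm\cG\le C$. Let $\alpha\to0$ with $\eps$ fixed. The first bound shows that $\cA(0)$ is invertible, and the second that $\norm{\cG_0}\le C$. The entries of $\cG_0$ are rational in $\eps$ and bounded on $(0,\omega]$, so they belong to $\cR$.

Define the polynomial
\[
\cB(\alpha)=\sum_{j=1}^d\binom dj\,J\otimes(-\alpha DJ)^{\otimes(j-1)}\otimes I^{\otimes(d-j)} .
\]
By the binomial formula, $\cA(\alpha)$ and $\Sym D_1\cB(\alpha)$ agree on the tensors $v^{\otimes d}$, and hence on all symmetric tensors. This is a polynomial identity, so it also holds at $\alpha=0$. The range of $\cG$ consists of symmetric tensors. Therefore
\[
\cA(0)\cG=\cA(\alpha)\cG-\big(\cA(\alpha)-\cA(0)\big)\cG=\Sym D_1-\Sym D_1\big(\cB(\alpha)-\cB(0)\big)\cG .
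\]
Multiplying by $\cA(0)^{-1}$ gives $\cG=\cG_0+\mathcal T\cG$, where $\mathcal T=-\cG_0(\cB(\alpha)-\cB(0))$ has entries in $\alpha\cR[\alpha]$. Iterating, $\cG=\sum_{j<m}\mathcal T^j\cG_0+\mathcal T^m\cG$. The last term is $O(\alpha^m)$ uniformly in $\eps$.
\end{proof}

\end{document}
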